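# Worst-Case Rates of the Modified Armijo Line Search with Secant Estimates on Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the line-search method of Shi and Shen on convex functions with a Lipschitz gradient. We consider bounds that may depend on the initial distance $R$ to the solution set, but not on the dimension or the size of a level set. Let $\eta$ be the constant in the angle property, and let $\tau=\sigma(1-\mu/2)$, where $\sigma,\mu$ are the line-search parameters. We prove the rate $O(R^2k^{-\gamma_0})$ with an explicit exponent $\gamma_0(\eta,\tau)$. For each of the six secant estimates proposed with the method, and for every memory length, this exponent is best possible when $\eta\le1/\cosh1\approx0.648$. For all $\eta$, it is within a factor of two of the best exponent. The rate $O(R^2/k)$ fails for all admissible parameters, even with steepest descent directions, and the best exponent tends to zero as $\mu\to2$. A positive floor on the estimates strictly raises the best exponent, which then equals $\tau\eta/(1-\eta+\tau\eta)$ for every $\eta<1$. The lower bounds use worst-case admissible directions, a sufficiently large fixed Lipschitz constant, and a dimension that grows with $k$.

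**Key Words.** Convex optimization, inexact line search, Barzilai–Borwein stepsize, convergence rate, lower bounds.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable. We consider its minimization by the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad k=1,2,\dots,\tag{1}$$

and write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $\delta_k=x_{k+1}-x_k$, and $y_k=g_{k+1}-g_k$. The nonzero directions $d_k$ are subject to the angle property

$$-g_k^Td_k\ge\eta\|g_k\|\|d_k\|,\qquad \eta=\cos\theta,\quad 0\le\theta<\pi/2.\tag{2}$$

Shi and Shen (Ref. 1) choose the stepsize by combining two devices.

(a) *Modified Armijo Rule.* Fix $\beta\in(0,1)$, $\sigma\in(0,1/2)$, and $\mu\in[0,2)$. Given $L_k>0$, put $s_k=-g_k^Td_k/(L_k\|d_k\|^2)$. The stepsize $\alpha_k$ is the first of the trials $s_k,\beta s_k,\beta^2s_k,\dots$ that satisfies

$$f(x_k+\alpha d_k)-f_k\le\sigma\alpha\left[g_k^Td_k+\tfrac12\alpha\mu L_k\|d_k\|^2\right].\tag{3}$$

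(b) *Secant Estimates.* Let $Q_k$ be a fixed one of the three quotients

$$\delta_k^Ty_k/\|\delta_k\|^2,\qquad \|y_k\|/\|\delta_k\|,\qquad \|y_k\|^2/\delta_k^Ty_k.\tag{4}$$

Then $L_k$ is either the latest quotient or the largest of the last $M$ quotients. These are the estimates (41)–(46) of Ref. 1. For $d_k=-g_k$, the resulting trials include both Barzilai–Borwein stepsizes (Ref. 2).

Ref. 1 proves global convergence, and linear convergence to a minimizer with a positive-definite Hessian. Its experiments improve as $\mu$ increases. We ask which rate survives when positive definiteness is replaced by convexity, and how that rate depends on $\mu$ and on the estimate.

Several related results are available. Steepest descent with sufficient decrease and stepsizes in a fixed positive interval has rate $O(1/k)$ on smooth convex functions (Ref. 3). For inexact directions, the usual proof of this rate involves the size of a level set; see Ref. 4. Relative gradient errors have also been treated through bounds on the gradient norm (Ref. 5) and through regularization (Ref. 6). Without a line search, secant stepsizes can cycle or diverge on convex functions (Refs. 7–8), while suitably scaled secant stepsizes with restricted growth give an $O(1/k)$ bound (Ref. 8). The sharp asymptotic rate of the Barzilai–Borwein method on quadratics is obtained in Ref. 9. None of these results determines the rate of (a)–(b) in terms of the initial distance.

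We show that the iterates can move away from the solution while $f$ decreases. This lowers the exponent of the rate by an amount governed by $\eta$ and

$$\tau=\sigma(1-\mu/2)\in(0,1/2).$$

We find the best exponent for $\eta\le1/\cosh1$ and locate it within a factor of two otherwise. When the estimates have a positive floor, we find it for all $\eta<1$. The main tool is a construction that makes the method follow a prescribed path, whichever quotient and memory length it uses.

Section 2 defines the algorithm and the exponents. Section 3 proves the upper bounds. Section 4 gives the construction, and Section 5 derives the lower bounds from it. Section 6 contains concluding remarks.

## 2. Algorithm and Worst-Case Exponents

We work under two assumptions.

(H1) The function $f$ is convex and attains its minimum value $f^*$.

(H2) The gradient of $f$ is $L$-Lipschitz on $\mathbb R^n$.

Let $x^*$ be the minimizer nearest to $x_1$, and let $R=\|x_1-x^*\|>0$.

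**Algorithm A($\lambda$).**

Step 0. Fix $\beta,\sigma,\mu,\eta$, a quotient in (4), an integer $M\ge1$, a floor $\lambda\ge0$, and a positive number $L_1\ge\lambda$. Choose $x_1$ and put $k=1$.

Step 1. Stop if $g_k=0$. Otherwise, choose any $d_k$ satisfying (2).

Step 2. Compute $x_{k+1}$ by (1) and rule (a).

Step 3. Put $L_{k+1}=\max\{\lambda,Q_k,\dots,Q_{k-M+1}\}$, omitting nonpositive indices. Increase $k$ by one and return to Step 1.

Algorithm A(0) is the method of Ref. 1. For definiteness, we put $Q_k=0$ if $y_k=0$, keep the old estimate if Step 3 gives zero, and extend a terminated run by repeating its last point. These conventions play no part in the lower bounds. Under (H1)–(H2), we have $\|y_k\|^2\le L\delta_k^Ty_k$. Hence the quotients in (4) are listed in nondecreasing order, and

$$0<L_k\le\bar L:=\max\{L,L_1\}.$$

For fixed parameters in Step 0, define

$$E_k(L)=\sup\,(f_{k+1}-f^*)/R^2.$$

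The supremum is over all dimensions, all functions satisfying (H1)–(H2), all initial points, and all admissible directions. The *best exponent* is

$$\gamma^*=\sup\{\gamma:\ \sup_k k^\gamma E_k(L)<\infty\ \text{ for every }L>0\}.$$

To describe it, put

$$\rho(u)=\tfrac12\left[\sqrt{(2-u)^2+u^2\tan^2\theta}+u\sec\theta\right],\qquad u>0.$$

This is the larger root of

$$\rho^2-u\rho/\eta+u-1=0.\tag{5}$$

Let $\tilde\rho(u)=\rho(u)$ for $u\le2$, and let

$$\tilde\rho(u)=\tfrac12\left[u\tan\theta+\sqrt{u^2\tan^2\theta+4(u-1)}\right],\qquad u>2.$$

Finally, define

$$P_0=\sup_{0<u<1/\tau}\frac{2\ln\rho(u)}{-\ln(1-\tau u)},\qquad \tilde P=\sup_{0<u<1/\tau}\frac{2\ln\tilde\rho(u)}{-\ln(1-\tau u)},\qquad P_1=\frac{1-\eta}{\tau\eta},\tag{6}$$

$$\gamma_0=\frac1{1+P_0},\qquad\tilde\gamma=\frac1{1+\tilde P},\qquad\gamma_1=\frac1{1+P_1}=\frac{\tau\eta}{1-\eta+\tau\eta}.$$

**Lemma 2.1.** We have $P_1<\tilde P\le P_0\le\min\{2\tilde P,\,2/(\tau\eta)\}$. If $\eta\le1/\cosh1$, then $\tilde P=P_0$.

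**Proof.** The bounds $1\le\rho(u)\le1+u/\eta$ give $P_0\le2/(\tau\eta)$. For $u>2$, termwise comparison gives $\tilde\rho\le\rho$, and

$$\tilde\rho^2=u\tilde\rho\tan\theta+u-1\ge u\tan\theta+u-1\ge\rho.$$

Thus $\tilde P\le P_0\le2\tilde P$.

If $\eta<1$, expansion at zero gives

$$\frac{2\ln\rho(u)}{-\ln(1-\tau u)}=P_1\left[1+\frac{1-\tau}{2}u+O(u^2)\right],$$

so $\tilde P>P_1$. If $\eta=1$, then $P_1=0$, whereas $\tilde\rho>1$ on the nonempty interval $(2,1/\tau)$.

Now let $\eta\le1/\cosh1$. Then $\tan\theta>1$ and $\rho(2)=\tan\theta+\sec\theta\ge e$. For $x\ge1$,

$$\rho(2x)=x\left[\sqrt{(1-1/x)^2+\tan^2\theta}+\sec\theta\right]\le x\rho(2)\left[1+\tfrac12(1-1/x)^2\right].$$

Differentiation shows that $\ln x+\frac12(1-1/x)^2\le x-1$. Therefore,

$$\ln\rho(2x)\le\ln\rho(2)+x-1\le x\ln\rho(2).$$

Since $-\ln(1-\tau u)/u$ is increasing, the supremum defining $P_0$ may be restricted to $u\le2$, where $\rho=\tilde\rho$. □

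The next lemma records the basic properties of the rule. Estimate (7) is essentially contained in the proof of Theorem 3.1 of Ref. 1.

**Lemma 2.2.** For a trial $\alpha\le s_k$, call $w=-\alpha g_k^Td_k$ its predicted decrease.

(i) The trial passes (3) if it decreases $f$ by at least $w/2$.

(ii) It can pass only if it decreases $f$ by at least $\tau w$. For $\alpha=s_k$, this is also sufficient.

(iii) Under (H1)–(H2), the number $w_k=-g_k^T\delta_k$ satisfies $L_k\|\delta_k\|^2\le w_k$ and

$$f_k-f_{k+1}\ge\tau w_k\ge(\tau\beta\eta^2/\bar L)\|g_k\|^2.\tag{7}$$

**Proof.** The right side of (3) equals $-\sigma[1-\mu\alpha/(2s_k)]w$, which proves (i) and (ii). The inequality $L_k\|\delta_k\|^2\le w_k$ restates $\alpha_k\le s_k$. By (H2) and (i), every trial $\alpha\le-g_k^Td_k/(L\|d_k\|^2)$ passes. Hence $\alpha_k\ge-\beta g_k^Td_k/(\bar L\|d_k\|^2)$, and (2) gives (7). □

## 3. Upper Bounds

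We control the product of the squared distance and a power of the objective gap. A product of this kind is used in the analysis of greedy approximation by DeVore and Temlyakov (Ref. 10). In this section, we translate so that $x^*=0$ and write $F_k=f_k-f^*$ and $r_k=\|x_k\|$. Convexity gives $g_k^Tx_k\ge F_k$. We may assume that all the gaps under consideration are positive.

**Theorem 3.1.** Under (H1)–(H2), every run of Algorithm A($\lambda$), $\lambda\ge0$, satisfies

$$f_{k+1}-f^*\le\bar LR^2(\tau\beta\eta^2k)^{-\gamma_0}.$$

**Proof.** Put $u=w_k/g_k^Tx_k$. By (7), $F_{k+1}\le(1-\tau u)F_k$, so $u<1/\tau$. Moreover,

$$x_{k+1}=\left(I-u\,\frac{d_kg_k^T}{g_k^Td_k}\right)x_k.$$

Let $\theta_k\le\theta$ be the angle between $-g_k$ and $d_k$. In a suitable orthonormal basis, after adding a dummy coordinate if $n=1$, this matrix is the direct sum of an identity and

$$\begin{pmatrix}1-u&0\\-u\tan\theta_k&1\end{pmatrix}.$$

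The largest singular value of this block is

$$\tfrac12\left[\sqrt{(2-u)^2+u^2\tan^2\theta_k}+u\sec\theta_k\right]\le\rho(u).$$

By (6), $\rho(u)^2(1-\tau u)^{P_0}\le1$. Thus $r_k^2F_k^{P_0}$ is nonincreasing.

Suppose in general that $r_k^2F_k^P\le B$ for all $k$, where $P\ge0$. By convexity of $z\mapsto z^{-1-P}$, estimate (7), and $\|g_k\|\ge F_k/r_k$,

$$F_{k+1}^{-1-P}-F_k^{-1-P}\ge F_k^{-2-P}(F_k-F_{k+1})\ge\frac{\tau\beta\eta^2}{\bar LB}.$$

Summation gives

$$F_{k+1}^{1+P}\le\bar LB/(\tau\beta\eta^2k).\tag{8}$$

It remains to take $P=P_0$ and $B=R^2F_1^{P_0}$, and to use $F_1\le LR^2/2$. □

**Theorem 3.2.** Under (H1)–(H2), every run of Algorithm A($\lambda$), $\lambda>0$, satisfies

$$f_{k+1}-f^*\le\bar LR^2\left[\frac{1+L/(2\tau\lambda)}{\tau\beta\eta^2k}\right]^{\gamma_1}.$$

**Proof.** We adapt the reflection proof of Buzano's inequality (Ref. 11). The vector $v=2F_kx_k/r_k^2-g_k$ satisfies

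$$\|v\|^2=\|g_k\|^2-4F_k(g_k^Tx_k-F_k)/r_k^2\le\|g_k\|^2.$$

By (2) and (7),

$$2F_kx_k^T\delta_k/r_k^2=v^T\delta_k-w_k\le(1/\eta-1)w_k\le P_1(F_k-F_{k+1}).$$

Also, $\|\delta_k\|^2\le(F_k-F_{k+1})/(\tau\lambda)$. Using $1+P_1(1-z)\le z^{-P_1}$ with $z=F_{k+1}/F_k$, we obtain

$$r_{k+1}^2F_{k+1}^{P_1}\le r_k^2F_k^{P_1}+F_1^{P_1}(F_k-F_{k+1})/(\tau\lambda).$$

Thus (8) applies with $P=P_1$ and $B=R^2F_1^{P_1}[1+L/(2\tau\lambda)]$. □

## 4. Control of the Secant Estimates

The upper bounds make no use of the curvature information in (4). One might therefore expect a good quotient or a long memory to improve them. We now show how $M+1$ short steps can erase that information before each long step.

We use the interpolation theorem of Taylor, Hendrickx, and Glineur (Ref. 12).

**Lemma 4.1.** A finite family of triples $(x,g,\varphi)$ consists of points, gradients, and values of a convex function on $\mathbb R^n$ with a $K$-Lipschitz gradient if and only if every ordered pair of triples satisfies

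$$\varphi'-\varphi-g^T(x'-x)\ge\|g'-g\|^2/(2K).\tag{9}$$

**Definition 4.1.** Let $\kappa\in(0,1)$. Consider vectors $X_i$ and $G_i\ne0$ in a Euclidean space, together with numbers $\Phi_i$, for $0\le i\le N$. Put $\mathcal X=\{0,X_0,\dots,X_N\}$ and, for $i<N$,

$$D_i=X_{i+1}-X_i,\qquad W_i=-G_i^TD_i,$$

$$\Delta_i=\Phi_i-\Phi_{i+1}-\kappa(\|G_i\|^2+\|G_{i+1}\|^2).$$

We call this family a *$\kappa$-skeleton* if

$$\max\{0,G_j^TX_i\}+\kappa\|G_i\|^2\le\Phi_i\le G_i^TX_i-\kappa\|G_i\|^2,\qquad j\ne i,\tag{10}$$

and each step $i<N$ has one of the following types. Types I and II are allowed when $\lambda=0$, and Type III when $\lambda>0$.

*Type I.* We have $\Delta_i\ge\tau W_i$, and $\kappa D_i^T(X-X_i)\le\|D_i\|^2$ for all $X\in\mathcal X$. In addition, either $D_i$ is a positive multiple of $-G_i$ or $(1-\kappa)W_i\ge\eta\|G_i\|\|D_i\|$.

*Type II.* We have $\Delta_i\ge W_i/2$ and $D_i=-G_i$. In addition, some unit vector $\nu$ satisfies $\nu^TD_i\ge\kappa\|D_i\|$ and $\nu^T(X-X_{i+1})\le0$ for all $X\in\mathcal X$.

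*Type III.* We have $\Delta_i\ge\tau W_i$, $\lambda\|D_i\|^2\le W_i$, and $(1-\kappa)^2\lambda W_i\ge\eta^2\|G_i\|^2$.

**Theorem 4.1.** Fix $\kappa$ and the parameters of Algorithm A($\lambda$). There is a constant $L$, independent of $N$, such that every $\kappa$-skeleton gives

$$E_k(L)\ge\Phi_N/\|X_0\|^2,\qquad1\le k\le N(M+2).$$

**Proof.** We prescribe a run and then fit a function to it, introducing new coordinates as in resisting-oracle arguments (Ref. 13). Adjoin orthonormal vectors $e_i,e_i'$, $0\le i\le N$, orthogonal to the skeleton. Put $A=10/(1-\beta)^2$. The number $K$ will be large in terms of $\kappa,\beta,M,L_1$, and constants in $O(\cdot)$ depend only on $\kappa,\beta,M$.

By (10), $W_i\ge\Delta_i+2\kappa\|G_i\|^2$. In each type, this implies $W_i\ge2\kappa\|G_i\|^2$. Define

$$T_i=\|D_i\|,\qquad v_i=D_i/T_i,\qquad a_i=-G_i^Tv_i,\qquad i<N,$$

and put $a_N=0$. For $i<N$, we have $0<a_i\le\|G_i\|$ and $T_i\ge2\kappa\|G_i\|$. In each type, we also have

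$$G_i=-a_iv_i\quad\text{or}\quad(1-\kappa)a_i\ge\eta\|G_i\|.\tag{11}$$

*Part 1: The stages.* The run starts at $x_1=X_0$. Stage $i$ begins at a point of

$$X_i+\operatorname{span}\{e_j,e_j':j<i\},$$

with value $\Phi_i+a_i^2/(8K)$ and gradient $G_i-a_ie_i/2$. Stage $N$ consists of this point alone.

For $i<N$, assume that the estimate at the beginning of the stage is at most $K/A$. This holds for $i=0$ and will be proved inductively in Part 2. Drop the subscripts from $a_i,T_i,v_i$, and write $t=v^T(x-X_i)$. Values and gradients within the stage are taken from

$$m_i(x)=\Phi_i+G_i^T(x-X_i)+\frac\ell2(t-t_1)_+^2+\frac K2\left(\frac a{2K}-e_i^Tx\right)_+^2.\tag{12}$$

The numbers $t_1>0$ and $0<\ell\le a/(T-t_1)$ are chosen below, in that order. They do not affect the data at the first point.

The first step has direction $d=v+e_i/2$. Here $-g^Td=5a/4$ and $\|d\|^2=5/4$. The cosine of the angle with $-g$ is at least $a/\|G_i\|\ge\eta$. The first trial is $a/L_k\ge Aa/K$. We prescribe as the stepsize $t_1$ the smallest trial that is at least $Aa/K$. Thus

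$$Aa/K\le t_1<Aa/(\beta K).$$

The new gradient is $G_i$. The decrease is at least $at_1$, which exceeds half of the predicted decrease. Since $y=ae_i/2$, all three quotients of this step are at least $a/(5t_1)$.

The next $M$ steps have direction $v$ and use the first trial. Put $\bar t=(5M+1)t_1$. Then $\bar t=O(\|G_i\|/K)$, so $\bar t\le\kappa T/2$ for large $K$. For $t_1\le t\le\bar t$, the gradient is $g=G_i+\ell(t-t_1)v$. It satisfies $\|g\|\le\|G_i\|$ and

$$a\ge a(t):=-g^Tv\ge a(1-t/T)\ge(1-\kappa/2)a.\tag{13}$$

The quotient of the first step remains in memory during these $M$ steps. Each of them therefore has length at most $5t_1$, and they end at some $t_2\le\bar t$. By (11) and (13), the direction $v$ satisfies (2) throughout, including at $t_2$. Each step achieves at least half of its predicted decrease. Each also has $y=\ell\delta$, so all three quotients equal $\ell$. The estimate at $t_2$ is therefore $\max\{\lambda,\ell\}$.

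The last step of the stage goes to the beginning of stage $i+1$.

- In Type I, take $\ell=a/(T-t_1)$ and direction $v$. The first trial is $a(t_2)/\ell=T-t_2$, as required.

- In Type II, take direction $v$. The number $t_2$ depends continuously on $\ell$. Hence $a(t_2)/[\ell(T-t_2)]$ is continuous, and it tends to infinity as $\ell\downarrow0$. There are thus arbitrarily small $\ell$ for which it equals $\beta^{-j}$ for some integer $j\ge0$. Choose such an $\ell$, and prescribe the trial $T-t_2$.

- In Type III, take any sufficiently small $\ell\le\lambda$, and put $w=a(t_2)(T-t_2)$. Since $a/T\ge\lambda$, (13) gives $w\ge\lambda(T-t_2)^2$. Choose $\zeta$ so that $d=(T-t_2)v+\zeta e_i'$ satisfies $\lambda\|d\|^2=w$. The first trial along $d$ is $1$, and we prescribe it. The squared cosine is $\lambda w/\|g\|^2\ge(1-\kappa)^2\lambda W_i/\|G_i\|^2\ge\eta^2$.

In all cases, $\ell\le2a/T\le1/\kappa$, and we may require

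$$\ell\,v^T(X-X_i)\le2a/\kappa,\qquad X\in\mathcal X.\tag{14}$$

In Type I, this follows from the definition. In the other types, it holds for small $\ell$.

For large $K$, the decrease in the last step is at least

$$\Phi_i-a\bar t-\Phi_{i+1}-a_{i+1}^2/(8K)\ge\Delta_i,$$

while its predicted decrease is at most $W_i$. By Lemma 2.2(i)–(ii), every prescribed step passes (3).

*Part 2: Compatibility of the data.* Regard the triple $(0,0,0)$ as an additional one-point stage, with $X_*=G_*=0$ and $\Phi_*=0$. Take triples $(x,g,\varphi)$ and $(x',g',\varphi')$ from different stages $i$ and $j$, and put $S=\|G_i\|^2+\|G_j\|^2$. By (10),

$$\Phi_j-\Phi_i-G_i^T(X_j-X_i)\ge\kappa S.$$

The values $\varphi,\varphi'$ differ from $\Phi_i,\Phi_j$ by $O(S/K)$. Write $g=G_i+hv_i-h'e_i$, where $h=\ell(t-t_1)_+\le a_i$ and $0\le h'\le a_i/2$. Let $t,t'$ be the positions of the points along $v_i,v_j$. The corresponding terms are absent for a one-point stage. Then

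$$\begin{aligned}g^T(x'-x)-G_i^T(X_j-X_i)={}&hv_i^T(X_j-X_i)\\&+(G_i+hv_i)^T(t'v_j-tv_i)-h'e_i^T(x'-x).\end{aligned}$$

By (14), the first term is at most $2a_it/\kappa=O(S/K)$. The second is $O(S/K)$ because $t=O(\|G_i\|/K)$ and $t'=O(\|G_j\|/K)$. So is the third, because every $e_i$-coordinate is either zero or the number $t_1/2$ of stage $i$. Also, $\|g'-g\|^2\le5S/2$. For large $K$, it follows that

$$\varphi'-\varphi-g^T(x'-x)\ge\kappa S/2\ge(\kappa/5)\|g'-g\|^2.\tag{15}$$

This argument applies to the endpoints of the last step of stage $i$ before any choice is made in stage $i+1$. Adding (15) in both orders gives $\delta^Ty>0$ and $\|y\|^2/\delta^Ty\le5/(2\kappa)$ for that step. The other $M-1$ quotients in memory equal $\ell\le1/\kappa$. The estimate at the beginning of stage $i+1$ is thus at most $\max\{\lambda,5/(2\kappa)\}\le K/A$. This completes the induction.

For large $K$, (15) implies (9) between different stages. Within a stage, (9) holds because (12) is convex with a $K$-Lipschitz gradient. Lemma 4.1 provides a convex interpolant $\hat f$ with a $K$-Lipschitz gradient.

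*Part 3: Rejection of longer trials.* Let $\mathcal C$ be the convex hull of the origin and all prescribed points. Define

$$f(x)=\hat f(x)+(K/2)\operatorname{dist}(x,\mathcal C)^2.$$

This function is convex, has a $2K$-Lipschitz gradient, and interpolates the same data. In particular, $f^*=f(0)=0$.

Only two kinds of prescribed steps can be preceded by a longer trial. In the first step of a stage, such a trial has $\alpha\ge t_1/\beta$. Its $e_i$-coordinate shows that its distance from $\mathcal C$ is at least $(1-\beta)\alpha/2$. By convexity of $\hat f$ and the choice of $A$,

$$f(x+\alpha d)-f(x)\ge-\tfrac54a\alpha+\tfrac K8(1-\beta)^2\alpha^2\ge0.$$

In the last step of Type II, a longer trial has $\alpha\ge(T-t_2)/\beta\ge\kappa a$. The vector $\nu$ shows that its distance from $\mathcal C$ is at least $\kappa(1-\beta)\alpha$. For large $K$,

$$f(x+\alpha v)-f(x)\ge-a\alpha+\tfrac K2\kappa^2(1-\beta)^2\alpha^2\ge0.$$

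All these trials fail (3). Hence the prescribed sequence is a run of Algorithm A($\lambda$) on $f$. After $N(M+2)$ steps, its value is $\Phi_N$. Since the values decrease and $R\le\|X_0\|$, the theorem holds with $L=2K$. □

## 5. Lower Bounds

**5.1. The Method without a Floor.** We first construct a path along which the distance grows geometrically. For $u\le2$, every step attains the singular-value bound used in Theorem 3.1. We keep the transpose notation for inner products in a Hilbert space; each skeleton will lie in a finite-dimensional subspace.

**Lemma 5.1.** Let $u>0$ satisfy $\rho:=\tilde\rho(u)>1$, and let $\max\{0,1-u\}<q<1$. There exist vectors $Y_i,H_i$, $i\ge0$, in a Hilbert space and constants $\omega_0\in(0,1)$ and $C$ such that

$$\|Y_i\|=\rho^i,\qquad\|H_i\|=\|H_0\|(q/\rho)^i,\qquad|Y_i^TY_j|\le C\rho^{2i},$$

$$H_i^TY_i=q^i,\qquad H_i^TY_{i+1}=(1-u)q^i,\qquad H_j^TY_i\le\omega_0q^i\quad(j\ne i).$$

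Moreover, the angle between $-H_i$ and $Y_{i+1}-Y_i$ is $\theta$.

**Proof.** If $u>2$, take orthonormal vectors $\xi_i$ and put

$$Y_i=\rho^i\xi_i,\qquad H_i=(q/\rho)^i\left[\xi_i-\frac{u-1}{\rho}\xi_{i+1}\right].$$

The tangent of the angle is $[\rho-(u-1)/\rho]/u=\tan\theta$. The other assertions are immediate.

Now let $u\le2$. By (5), $u=\eta(\rho^2-1)/(\rho-\eta)$. Put

$$Z=1+\rho^2-2\eta\rho,\qquad c=\frac{2\rho-\eta(1+\rho^2)}Z,\qquad b=\frac{\rho(1+q)}{\rho^2+q}.$$

The inequalities $u\le2$ and $\rho>1>q$ give $0\le c<1$ and $0<b<1$. Direct calculation yields

$$\rho-c=\frac{(\rho^2-1)(\rho-\eta)}Z,\qquad 2\rho-c(1+\rho^2)=\eta(1+\rho^2-2\rho c)=\frac{\eta(\rho^2-1)^2}Z.\tag{16}$$

The function $z\mapsto\rho(\rho z-1)/(\rho-z)$ is increasing on $[0,1]$. It equals $1-u$ at $c$ and $q$ at $b$, so $c<b$. Since the Gaussian kernel is positive semidefinite, there are unit vectors $\xi_i$ with

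$$\xi_i^T\xi_j=(c/b)\,b^{(i-j)^2}+(1-c/b)\mathbf 1_{\{i=j\}}.$$

In particular, $\xi_i^T\xi_{i+1}=c$. Put

$$Y_i=\rho^i\xi_i,\qquad H_i=(q/\rho)^i\,\frac{\rho\xi_i-\xi_{i+1}}{\rho-c}.$$

The asserted equalities and the angle follow from (16). The bound on $|Y_i^TY_j|$ follows from the boundedness of $\rho^lb^{l^2}$ over the integers $l$.

It remains to bound $H_j^TY_i/q^i$ for $l=i-j\ne0$. For $l=1$, it equals $(1-u)/q<1$. For $l\notin\{0,1\}$, it equals $c\chi(l)/[b(\rho-c)]$, where

$$\chi(x)=(\rho/q)^x\,b^{x^2}(\rho-b^{1-2x}).$$

The function $\chi$ is log-concave on the interval where it is positive, and the choice of $b$ gives $\chi(0)=\chi(1)=\rho-b$. Hence $\chi(l)\le\rho-b$ for every integer $l$. The ratio in question is therefore at most $(c\rho/b-c)/(\rho-c)<1$. □

**Theorem 5.1.** Fix any parameters of Algorithm A(0), including the quotient and the memory length. For every $\gamma>\tilde\gamma$, there are $L,c_0>0$ such that

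$$E_k(L)\ge c_0k^{-\gamma},\qquad k\ge1.$$

**Proof.** If $\eta<1$, we apply Lemma 5.1 with a slightly larger cosine $\eta'\in(\eta,1)$. If $\eta=1$, we take $\eta'=1$. By (6) and continuity, we can choose $\eta',u,q$ so that the lemma applies and

$$q<1-\tau u,\qquad\gamma':=\frac{\ln(1/q)}{\ln(\rho^2/q)}<\gamma.$$

Fix $\omega\in(\omega_0,1)$ with $\omega(1-q)>\tau u$. For a large integer $m$, put

$$\bar\Phi=\omega q^m,\qquad\bar G=\bar\Phi Y_m/\rho^{2m},\qquad a=\|\bar G\|,$$

$$J=\left\lfloor\frac{\bar\Phi}{2a^2}\right\rfloor=\left\lfloor\frac{(\rho^2/q)^m}{2\omega}\right\rfloor.$$

Adjoin new orthonormal vectors $\nu_0,\dots,\nu_{J+1}$. The skeleton moves outward for $m$ steps and then returns slowly. For $i<m$, define

$$X_i=Y_i+\tfrac a4\nu_0,\qquad G_i=H_i,\qquad\Phi_i=\omega q^i.$$

For $0\le j\le J$, define

$$X_{m+j}=Y_m-j\bar G+\tfrac a4\nu_j,\qquad G_{m+j}=\bar G+\tfrac a4(\nu_j-\nu_{j+1}),$$

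$$\Phi_{m+j}=\bar\Phi-ja^2+a^2/32.$$

We verify Definition 4.1 with $\kappa$ independent of $m$. Note that $a^2/\bar\Phi\to0$ as $m\to\infty$, and that $\|G_i\|^2=O(q^i)$ for $i\le m$.

Let $i<m$. Then $G_i^TX_i=q^i$. The other gradients of index below $m$ have inner product at most $\omega_0q^i$ with $X_i$. For the remaining gradients and large $m$, the inner product is at most

$$a\rho^i+a^2/16\le\bar\Phi/\rho+a^2/16\le\bar\Phi\le\omega q^{i+1}.$$

Thus both margins in (10) are at least a fixed multiple of $q^i$.

Next, $Y_m-j\bar G=(1-ja^2/\bar\Phi)Y_m$, with coefficient in $[1/2,1]$. Every gradient other than $G_{m+j}$ therefore has inner product at most $\bar\Phi-ja^2$ with $X_{m+j}$. For $G_{m+j}$, the inner product is $\bar\Phi-ja^2+a^2/16$. Since $\|G_{m+j}\|^2=9a^2/8$, condition (10) holds at these points when $\kappa\le1/36$.

For small $\kappa$, the steps $i<m$ have Type I. Indeed, $D_i=Y_{i+1}-Y_i$, the cosine is $\eta'$, and

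$$\Phi_i-\Phi_{i+1}-\tau W_i\ge[\omega(1-q)-\tau u]q^i-a^2/32.$$

For large $m$, this is at least a fixed positive multiple of $q^i$. Also, $D_i^T(X-X_i)=O(\rho^{2i})$ on $\mathcal X$, while $\|D_i\|\ge(\rho-1)\rho^i$.

The steps $i=m+j$, $j<J$, have Type II. Here $D_i=-G_i$, $\Phi_i-\Phi_{i+1}=a^2$, and $W_i=9a^2/8$, and we may take $\nu=\nu_{j+1}$.

For large $m$, we have $\|X_0\|^2\le2$ and $\Phi_{m+J}\ge\omega q^m/2$. Theorem 4.1 gives a fixed $L$ with $E_k(L)\ge\omega q^m/4$ for $k\le J$. Given $k$, choose the least sufficiently large $m$ with $J\ge k$. Then $(\rho^2/q)^m=O(k)$, and the identity $q^m=(\rho^2/q)^{-m\gamma'}$ finishes the proof. □

**5.2. The Method with a Floor.** A floor excludes the geometrically growing stepsizes above. We replace them by many short steps along an expanding curve.

**Theorem 5.2.** Fix any parameters of Algorithm A($\lambda$) with $\lambda>0$ and $\eta<1$. For every $\gamma>\gamma_1$, there are $L,c_0>0$ such that

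$$E_k(L)\ge c_0k^{-\gamma},\qquad k\ge1.$$

**Proof.** We may assume $\gamma<1$. Since $\gamma>\gamma_1$, a number $h>0$ slightly below $\gamma(1/\tau-1)$ satisfies

$$\tau(\gamma+h)<\gamma,\qquad\eta':=\frac{\gamma+h}{1+h}>\eta.\tag{17}$$

Put $p=(1-\gamma)/2$. Translates of a normalized Gaussian in $L^2(\mathbb R)$ give a smooth curve $\xi$ with

$$\xi(s)^T\xi(t)=\exp[-p(1-p)(s-t)^2/2].$$

Thus $\|\xi\|=1$, $\xi^T\xi'=0$, $\|\xi'\|^2=p(1-p)$, and $\|\xi''\|$ is constant. For $t\ge1$, define

$$Y(t)=t^p\xi(\ln t),\qquad H(t)=t^{p-1}[p\xi(\ln t)-\xi'(\ln t)].$$

With $v=\ln(s/t)$, we have

$$H(s)^TY(t)=pt^{-\gamma}[1+(1-p)v]\,e^{-(1-p)v}\,e^{-p(1-p)v^2/2}\le pt^{-\gamma},\tag{18}$$

with equality for $s=t$. Writing $\varepsilon_i=pi^{-1-\gamma}$, we also have

$$\|H(i)\|^2=\|Y'(i)\|^2=\varepsilon_i,\qquad-H(i)^TY'(i)=\gamma\varepsilon_i,$$

and $Y(i+1)-Y(i)=Y'(i)+O(i^{p-2})$.

Adjoin new orthonormal vectors $\nu_i$. Put $z_i=\sqrt{h\varepsilon_i/2}$ and $\Lambda=\lambda/\eta$, and define

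$$X_i=Y(i)+z_i\nu_i,\qquad G_i=\Lambda[H(i)+z_i(\nu_i-\nu_{i+1})],$$

$$\Phi_i=\Lambda[pi^{-\gamma}+z_i^2/2].$$

By (18), both margins in (10) are at least $\Lambda z_i^2/2$. This is a fixed multiple of $\|G_i\|^2=\Lambda^2(1+h)\varepsilon_i$. As $i\to\infty$,

$$\|D_i\|^2\sim(1+h)\varepsilon_i,\qquad W_i\sim\Lambda(\gamma+h)\varepsilon_i,\qquad\Phi_i-\Phi_{i+1}\sim\Lambda\gamma\varepsilon_i.$$

Consequently, (17) gives

$$\frac{\Phi_i-\Phi_{i+1}}{W_i}\to\frac{\gamma}{\gamma+h}>\tau,\qquad\frac{W_i}{\|D_i\|^2}\to\frac{\lambda\eta'}\eta>\lambda,\qquad\frac{\lambda W_i}{\|G_i\|^2}\to\eta\eta'>\eta^2.$$

Hence there are $i_0$ and $\kappa$ such that, for every $k$, the indices $i_0,\dots,i_0+k$ form a $\kappa$-skeleton with steps of Type III. Theorem 4.1 gives a fixed $L$ with

$$E_k(L)\ge\Lambda p(i_0+k)^{-\gamma}/\|X_{i_0}\|^2.\qquad\square$$

Since $E_k(L)$ is nondecreasing in $L$, both lower bounds persist for all larger Lipschitz constants.

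**5.3. Effect of the Parameters.** We now collect the results.

**Corollary 5.1.** Under (H1)–(H2), the following statements hold for every quotient in (4), every $M$, and all admissible $\beta,\sigma,\mu,L_1$.

(i) If $\lambda=0$, then $\gamma_0\le\gamma^*\le\tilde\gamma<\min\{2\gamma_0,\gamma_1\}$. In particular, $\gamma^*<1$, even for $d_k=-g_k$.

(ii) If $\lambda=0$ and $\eta\le1/\cosh1$, then $\gamma^*=\gamma_0$.

(iii) If $\lambda>0$, then $\gamma^*\ge\gamma_1$, with equality when $\eta<1$.

(iv) If $\lambda=0$ and $\sigma,\eta$ are fixed, then $\gamma^*=\Theta(2-\mu)$ as $\mu\to2$.

**Proof.** Statements (i)–(iii) follow from Lemma 2.1 and Theorems 3.1, 3.2, 5.1, and 5.2. When $\eta=1$, every $d_k$ is a positive multiple of $-g_k$, and rescaling $d_k$ does not change the iterates. For (iv), let $\tau<1/4$. Since $\tilde\rho(4)^2\ge3$,

$$\frac{\ln3}{-\ln(1-4\tau)}\le\tilde P\le P_0\le\frac2{\tau\eta}.$$

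Thus $\gamma_0$ and $\tilde\gamma$ both have order $\tau$. □

**Remark 5.1.** The experiments in Ref. 1 use $d_k=-g_k$ and $\sigma=0.38$. For $\mu=1$, the choice $u=3$ in (6) gives $\gamma^*<0.55$. For $\mu=1.5$, the choice $u=4$ gives $\gamma^*<0.31$. With any positive floor, both methods have rate $O(R^2/k)$ by Theorem 3.2.

**Remark 5.2.** If the initial level set has finite diameter $D$, then (8) with $P=0$ gives the familiar bound $O(D^2/k)$. Our examples are consistent with it, because their functions depend on $k$ and the ratio $D/R$ grows with $k$. The lower bounds concern uniform guarantees rather than the asymptotic rate on one fixed problem.

## 6. Conclusions

On smooth convex functions, the method of Shi and Shen has a dimension-free polynomial rate in terms of the initial distance, but its best exponent is always below one. We have determined that exponent for $\eta\le1/\cosh1$. In this range, neither the choice of secant quotient nor any finite memory changes it. Letting $\mu$ approach two drives the exponent to zero, whereas a positive floor strictly improves it for every $\eta$.

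Two questions remain open. Without a floor and for $\eta>1/\cosh1$, we have in general located the best exponent only between $\gamma_0$ and $\tilde\gamma<2\gamma_0$. Also, our examples use dimension $O(k)$, and we do not know the smallest dimension in which the same lower bounds hold.
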